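\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\GN}{\partial\Omega_N}
\newcommand{\GD}{\partial\Omega_D}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Weyl asymptotics for the wave equation\\ with memory boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the eigenvalues of the wave equation in a domain of $\R^n$, $n\ge2$, under a boundary feedback whose memory is a real measure of any size with a finite exponential moment. The domain is piecewise smooth, it satisfies a multiplier condition with separated Dirichlet and feedback parts, and its periodic billiard trajectories have measure zero. The feedback coefficient is bounded below. The count is governed by an explicit convex function which sees only the atoms of the measure. We find the coefficient of $R^n$ in the number of unstable eigenvalues of frequency at most $R$. When the support of the measure ends with an atom, we also find it for all the eigenvalues in any wide enough vertical strip: a delay adds to Weyl's volume term a boundary term of the same order. For ergodic billiards we obtain the whole limit distribution of the real parts. This last result holds in mean over the instantaneous gain for a general measure, and for almost every basic delay in the case of finitely many commensurate delays.
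\end{abstract}

\section*{Introduction}

We study the complex frequencies of a wave which is fixed on one part of the boundary and driven by a feedback with memory on the other. Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected Lipschitz open set whose boundary is $\mathcal C^\infty$ outside a closed set of zero surface measure, and let $\nu$ be its outward unit normal. We split $\partial\Omega$ into two disjoint closed sets $\GN\neq\varnothing$ and $\GD$, the second possibly empty. We suppose that some $\mathcal C^1$ vector field $m$ satisfies
\begin{equation}\label{m}
\inf_{\bar\Omega}\dv m>\sup_{\bar\Omega}(\dv m-2\kappa_m),\qquad
m\cdot\nu\le0\ \text{ on }\GD,\qquad \inf_{\GN}m\cdot\nu>0,
\end{equation}
where $\kappa_m$ is the least eigenvalue of the symmetric part of $\nabla m$. We also make the usual assumption of two-term spectral asymptotics:
\begin{equation}\label{per}
\text{the periodic billiard trajectories of $\Omega$ have measure zero.}
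\end{equation}

\begin{remark}
Condition \eqref{per} holds for polyhedra, for convex analytic domains \cite{SV}, for generic smooth domains \cite{PS}, and whenever the billiard flow is ergodic. Ivrii conjectured it for all smooth domains, see \cite{Iv}.
\end{remark}

\begin{example}
Take $m(x)=x$.
\begin{itemize}
\item Let $\Omega$ be the square $(-1,1)^2$ minus a disc of radius less than $1$ centred at $0$, and let $\GD$ be the circle. Then \eqref{m} holds, $m\cdot\nu=1$ on $\GN$, and the billiard is ergodic \cite{Sin}.
\item A stadium centred at $0$, with $\GN=\partial\Omega$, also satisfies \eqref{m} and is ergodic \cite{Bu}.
\end{itemize}
\end{example}

The evolution problem is
\[
(S)\quad\left\{\begin{array}{ll}
u''-\Delta u=0&\text{in }\R_+^*\times\Omega,\\
u=0&\text{on }\R_+^*\times\GD,\\
\partial_\nu u+a\left(\mu_0u'(t)+\int_0^tu'(t-s)\,d\mu(s)\right)=0&\text{on }\R_+^*\times\GN.
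\end{array}\right.
\]
The coefficient $a$ is bounded, is smooth on the smooth part of $\GN$, and satisfies $a\ge a_0>0$. One may take $a=1$, or $a=m\cdot\nu$ if $m$ is smooth. The gain $\mu_0$ is positive and $\mu$ is a real Borel measure on $(0,+\infty)$ such that
\begin{equation}\label{mom}
\int_0^{+\infty}e^{\alpha s}\,d|\mu|(s)<+\infty\quad\text{for some }\alpha>0.
\end{equation}
We call
\[
Z(\lambda)=\mu_0+\int_0^{+\infty}e^{-\lambda s}\,d\mu(s),\qquad
Z_*(\lambda)=\mu_0+\sum_{\tau>0}\mu(\{\tau\})e^{-\lambda\tau}
\]
the impedance and its atomic part. A number $\lambda$ with $\re\lambda>-\alpha$ is an \emph{eigenvalue} of $(S)$ if the problem
\begin{equation}\label{pencil}
\lambda^2u-\Delta u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\GD,\qquad \partial_\nu u+\lambda za\,u=0\ \text{ on }\GN
\end{equation}
has a non-zero solution in $H^1(\Omega)$ for $z=Z(\lambda)$. The weak form of \eqref{pencil} is a holomorphic Fredholm family, and eigenvalues are repeated according to their algebraic multiplicity \cite{GS}. They are symmetric about the real axis. We want the behaviour as $R\to\infty$ of
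\[
N(\sigma,R)=\#\{\lambda\text{ eigenvalue}:\ \re\lambda>\sigma,\ 0<\im\lambda\le R\}.
\]

Cornilleau and Nicaise \cite{CN} introduced $(S)$, with $a=m\cdot\nu$, to treat delays and memory kernels together. They proved exponential decay when the integral in \eqref{mom} is less than $\mu_0$. For $\mu=\mu_1\delta_\tau$ with $\mu_1\ge\mu_0$, Nicaise and Pignotti \cite{NP} had found special delays for which some solution does not decay. Asymptotic stability for several classes of impedances with non-negative real part is proved in \cite{MHM}. These works do not describe the spectrum. In one dimension it can be read from a scalar characteristic function \cite{DLP,XYL}, and the zeros of almost periodic functions of this kind are counted by the derivative of Jessen's convex function \cite{JT}. We know of no counterpart for $n\ge2$.

More is known without memory. For interior damping on a closed manifold, Sj\"ostrand \cite{Sj} proved a Weyl law and showed that most real parts gather at one value if the geodesic flow is ergodic. Schenck \cite{Sc} did the same for damped quantum maps. Galkowski \cite{Ga} bounded the decay rates of boundary problems by averages of reflection coefficients along trajectories. Petkov \cite{Pe} obtained a Weyl formula of order $R^{n-1}$ for an exterior dissipative problem. Hassell and Ivrii \cite{HI} treated the self-adjoint case of \eqref{pencil}, where $\lambda$ and $z$ are imaginary.

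Our aim is to show that
\begin{equation}\label{W}
N(\sigma,R)=-\frac{J'(\sigma)}{2\pi n}\,R^n+o(R^n),
\end{equation}
where $J$ is an explicit convex function built from $Z_*$ and the billiard. Under \eqref{m}--\eqref{mom} we prove \eqref{W} in the following cases.
\begin{itemize}
\item For $\sigma=0$ and every $\mu_0$ and $\mu$. This counts the unstable eigenvalues.
\item For all sufficiently negative $\sigma$, if $\mu$ has bounded support whose last point is an atom.
\item For the whole range of $\sigma$, if the billiard is ergodic. For a general measure the convergence then holds in $L^1_\loc$ with respect to $(\sigma,\mu_0)$. For finitely many delays which are multiples of $\tau$, it holds for all gains and almost every $\tau$, wherever $J'(\sigma)$ exists.
\end{itemize}
In the remaining cases we prove only an integrated upper bound.

For instance, let $n=2$, $a=1$ and $\mu=\mu_1\delta_\tau$ with $\mu_1\ne0$. The first two cases give, for every $\tau>0$,
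\begin{align*}
N(0,R)&\sim\frac{R^2}{4\pi^2}\Big(|\Omega|\arccos\frac{\mu_0}{|\mu_1|}+\tau|\GN|\sqrt{\mu_1^2-\mu_0^2}\,\Big)&&\text{if }|\mu_1|>\mu_0,\\
N(\sigma,R)&\sim\frac{R^2}{4\pi^2}\Big(\pi|\Omega|+\tau|\GN|\sqrt{1+\mu_1^2e^{-2\sigma\tau}-\mu_0^2}\,\Big)&&\text{if $-\sigma$ is large.}
\end{align*}

The main idea is to treat $z$ in \eqref{pencil} as a second complex variable. The logarithm of the modulus of the characteristic determinant is then plurisubharmonic. Geometric optics bounds it from above. The energy identity shows that this bound is attained when $\re\lambda$ and $\re z$ have the same sign, and the maximum principle extends the equality to other regions. Counting zeros from upper bounds and a few lower bounds on a determinant is the method of \cite{Sj}. The comparison with a determinant in a von Neumann algebra goes back to Brown's spectral measure \cite{Br} and its use for non-Hermitian matrices.

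Section \ref{s1} defines $J$ and gives its properties. Section \ref{s2} estimates the determinant. The counting theorems are stated and proved in Section \ref{s3}, and applied to particular measures in Section \ref{s4}.

Assumptions \eqref{m}--\eqref{mom} are in force throughout. We write $\lambda=\sigma+i\omega$ and $h=1/|\omega|$. The notation $A\lesssim B$ means $A\le CB$, with $C$ independent of large $\omega$ and locally uniform in the other parameters.

\section{First results}\label{s1}

Let $\cT$ be the cotangent bundle of the smooth part of $\GN$, with points $q=(x,\xi)$ and measure $dq=(2\pi)^{1-n}dx\,d\xi$. Set $\cH=\{|\xi|<1\}$ and
\[
\rho=\sqrt{1-|\xi|^2}\ \text{ on }\cH,\qquad \rho=-i\sqrt{|\xi|^2-1}\ \text{ on }\cT\setminus\cH.
\]
A point $q\in\cH$ determines the billiard trajectory which leaves $x$ with unit speed and tangential velocity $\xi$. Almost every trajectory meets the boundary only at smooth points, transversally, and finitely often in bounded time. Indeed, lines which are tangent or meet the singular set form a null set, and Poincar\'e recurrence excludes an accumulation of reflections.

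We denote by $q_k\in\cH$, $k\in\mathbb Z$, the successive reflections on $\GN$, with $q_0=q$, and by $\ell(q)$ the length travelled from $q_0$ to $q_1$. The map $q\mapsto q_1$ preserves $dq$. For an integrable function $f$ on $\cH$ we write $f_k=f(q_k)$, and $[f]$ for its Birkhoff average. The next lemma shows in particular that the $q_k$ exist.

\begin{lemma}\label{rays}
There is $C_0$ such that, for almost every $q\in\cH$ and every $k\ge1$,
\[
\sum_{j=0}^{k-1}\ell_j\le C_0\Big(1+\sum_{j=0}^{k-1}\rho_j\Big),\qquad
\sum_{j=0}^{k-1}\rho_j\le C_0\Big(1+\sum_{j=0}^{k-1}\ell_j\Big).
\]
Hence $\ell$ is bounded and $C_0^{-1}[\ell]\le[\rho]\le C_0[\ell]$. Moreover
\[
L:=\int_\cH\ell\,dq=(2\pi)^{1-n}|\mathbb S^{n-1}|\,|\Omega|.
\]
\end{lemma}

\begin{proof}
By \eqref{m}, $\inf\kappa_m>0$. Along a trajectory the bounded quantity $m\cdot\dot x$ grows at rate at least $\inf\kappa_m$ between reflections. It does not decrease at a reflection on $\GD$, and it drops by $2\rho\,m\cdot\nu$ at a reflection on $\GN$. This gives the first inequality. For the second, multiply $m$ by a cut-off equal to $1$ near $\GN$ and to $0$ near $\GD$, and bound the growth rate from above. Since almost every trajectory meets $\GN$, the value of $L$ is given by Santal\'o's formula.
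\end{proof}

We use the Weierstrass factor and the logarithm of the reflection coefficient,
\[
E(w)=(1+w)\exp\sum_{j=1}^{n-1}\frac{(-w)^j}{j}=1+O(w^n),\qquad r_z=\log\Big|\frac{\rho-az}{\rho+az}\Big|.
\]
For $\sigma\in\R$ and $z\in\C$ we define
\begin{equation}\label{Phi}
\psi(z)=\int_\cT\log\Big|E\Big(\frac{az-1}{1+\rho}\Big)\Big|\,dq,\qquad
\Phi(\sigma,z)=\psi(z)+\int_\cH\big([r_z]-\sigma[\ell]\big)_+\,dq.
\end{equation}
We also set
\[
\gamma(z)=-\frac1L\int_\cH r_z\,dq,\qquad \Phi_+=\psi(z),\qquad \Phi_-=\psi(z)-L\big(\sigma+\gamma(z)\big).
\]
If the billiard is ergodic, then $\Phi=\max(\Phi_+,\Phi_-)$. Functions of $(\sigma,z)$ will be regarded as functions of $(s,z)\in\C^2$ through $\sigma=\re s$. Finally, let
\[
\cQ_\pm=\{(\sigma,z):\ \pm\sigma\ge0,\ \pm\re z>0\},\qquad \cQ=\cQ_+\cup\cQ_-,
\]
\[
\mathcal C_+=[-1/a_0,0]\cup i\R_+,\qquad \mathcal C_-=[0,1/a_0]\cup i\R_+.
\]

\begin{lemma}\label{propPhi}
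\begin{itemize}
\item[(i)] $\Phi$ and $\Phi_\pm$ are continuous and plurisubharmonic.
\item[(ii)] $\Phi_\pm$ is pluriharmonic for $z\notin\mathcal C_\pm$. The function $\psi$ is not harmonic near any point of $i\R_+$.
\item[(iii)] $H(\sigma,z):=\Phi(\sigma,z)-\Phi(-\sigma,-\bar z)$ is pluriharmonic on $\C^2$.
\item[(iv)] $\Phi=\Phi_\pm$ near $\cQ_\pm$, and $\Phi=\Phi_+$ near $\{\sigma>0,\ z\in i\R\setminus\{0\}\}$. There is $\sigma_1<0$ such that $\Phi=\Phi_-$ when $\sigma<\sigma_1$ and $|z|>2/a_0$.
\end{itemize}
\end{lemma}

\begin{proof}
The integrand of $\psi$ is $O(|\xi|^{-n})$ at infinity, and it equals $\log|\rho+az|$ plus a harmonic polynomial in $z$. Since $|\rho\pm az|\ge\big||\rho|-a|z|\big|$, the functions $\log|\rho\pm az|$ are bounded in $L^2(|\xi|\le M)$, locally uniformly in $z$. They are therefore continuous in $z$ with values in $L^1(|\xi|\le M)$. Up to a harmonic polynomial, the contribution of $\cH$ to $\Phi$ is
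\begin{equation}\label{maxform}
\int_\cH\max\big([\log|\rho+az|],\ [\log|\rho-az|]-\sigma[\ell]\big)\,dq.
\end{equation}
Averages and maxima preserve the sub-mean inequality, and (i) follows.

The Riesz measure of $\psi$ is the image of $dq$ under $-\rho/a$. For $\Phi_-$ the part coming from $\cH$ is replaced by the image under $\rho/a$. This proves (ii).

The change $(\sigma,z)\mapsto(-\sigma,-\bar z)$ adds $\sigma L$ to \eqref{maxform}, and it preserves $|\rho+az|$ outside $\cH$. This proves (iii).

For (iv), note that on $\cH$
\[
r_z=\frac12\log\Big(1-\frac{4\rho a\re z}{|\rho+az|^2}\Big)\le-\frac{2\rho a\re z}{|\rho+az|^2},\qquad r_{-z}=-r_z,
\]
and that $|r_z|\le C\rho$ for $|z|>2/a_0$. In each case, Lemma \ref{rays} then shows that $[r_z]-\sigma[\ell]$ has the required sign almost everywhere.
\end{proof}

Fix $\chi\in\mathcal C_c^\infty(\R)$ with $\chi\ge0$ and $\int\chi=1$, and put $\langle v\rangle(\sigma)=\int\chi(y)v(\sigma+iy)\,dy$. We recall some potential theory.

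\begin{lemma}\label{sub}
\begin{itemize}
\item[(i)] Let $v_k$ be (pluri)subharmonic on a connected open set, locally uniformly bounded above, and bounded below at one point. Then a subsequence converges in $L^1_\loc$ to a (pluri)subharmonic function $v$. Along it, $\limsup v_k\le v$ everywhere, with equality almost everywhere.
\item[(ii)] For a family of subharmonic functions bounded in $L^1_\loc$ of a vertical strip, the functions $\langle v\rangle$ are locally uniformly Lipschitz. Convergence in $L^1_\loc$ therefore implies locally uniform convergence of $\langle v\rangle$.
\item[(iii)] Let $v$ be continuous and subharmonic. If it is harmonic near every point of the line $\re s=\sigma$ outside a discrete set, then $\langle v\rangle'(\sigma)$ exists and equals $\langle\partial_\sigma v\rangle(\sigma)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i) see \cite[Section 3.2]{Ho}. For the rest, write $v$ locally as a harmonic function plus the logarithmic potential of its Riesz measure. For $\sigma\ne\re w$, the derivative of $\langle\log|\cdot-w|\rangle$ is $\pm\pi$ times a Poisson integral of $\chi$, so it is bounded. This gives (ii). In (iii) the Riesz measure has no atoms, hence no mass on the line, and dominated convergence applies.
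\end{proof}

Following Jessen \cite{JT}, we define for $\sigma>-\alpha$
\begin{equation}\label{J}
J(\sigma)=\lim_{R\to\infty}\frac1R\int_0^R\Phi\big(\sigma,Z_*(\sigma+i\omega)\big)\,d\omega.
\end{equation}
The limit exists because the integrand is almost periodic. By Wiener's lemma on continuous measures, $(Z-Z_*)(\sigma+i\omega)$ has zero quadratic mean in $\omega$. Thus \eqref{J} also holds with $Z$ in place of $Z_*$.

Let $\cZ$ be the set of locally uniform limits, on $\{\re s>-\alpha\}$, of vertical translates of $Z$ or of $Z_*$. For $\zeta\in\cZ$ the function
\[
V_\zeta(s)=\Phi(\re s,\zeta(s))
\]
is continuous and subharmonic. Each $\zeta\in\cZ$ is bounded and tends uniformly to $\mu_0$ as $\re s\to+\infty$. The analytic function $y\mapsto\re\zeta(iy)$ is therefore not identically zero, so
\begin{equation}\label{discrete}
(0,\zeta(iy))\in\cQ\quad\text{for all real $y$ outside a discrete set.}
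\end{equation}

\begin{proposition}\label{propJ}
The function $J$ is convex and equals $\psi(\mu_0)$ for large $\sigma$. It is differentiable at $0$, and $J'(0)<0$ if and only if $\inf_\omega\re Z_*(i\omega)<0$.
\end{proposition}

\begin{proof}
The closure $\cG\subset\cZ$ of the translates of $Z_*$ is a compact group in which these translates are equidistributed. With $d\zeta$ its Haar probability,
\begin{equation}\label{hull}
J(\re s)=\int_\cG V_\zeta(s)\,d\zeta=\int_\cG\langle V_\zeta\rangle(\re s)\,d\zeta.
\end{equation}
So $J(\re s)$ is subharmonic, that is, $J$ is convex. For large $\re s$ the $V_\zeta$ are harmonic and tend to $\psi(\mu_0)$, so $J$ is eventually equal to $\psi(\mu_0)$. Differentiability at $0$ follows from \eqref{discrete}, Lemmas \ref{propPhi} and \ref{sub}, and dominated convergence in \eqref{hull}.

If $\re Z_*\ge0$ on the imaginary axis, then $\re\zeta>0$ on $\{\re s>0\}$ for all $\zeta\in\cG$. The $V_\zeta$ are harmonic there, so $J$ is constant on $\R_+$.

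Otherwise the non-constant harmonic function $\re Z_*$ vanishes along an arc of $\{\re s>0\}$. Since $Z_*(\bar s)=\overline{Z_*(s)}$, there is $s_0$ with $\re s_0>0$ and $Z_*(s_0)\in i\R_+\setminus\{0\}$. By Lemma \ref{propPhi} (ii) and (iv), $V_\zeta$ is not harmonic in a small disc around $s_0$ for any $\zeta$ close to $Z_*$. Thus $J''$ has positive mass in $(0,+\infty)$, and $J'(0)<0$.
\end{proof}

\section{The characteristic determinant}\label{s2}

\subsection{General results}

We compare \eqref{pencil} with the absorbing problem
\begin{equation}\label{ref}
\lambda^2u-\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\GD,\qquad \lambda^{-1}\partial_\nu u+u=g\ \text{ on }\GN.
\end{equation}
The indices $\Omega$ and $N$ refer to the norms of $L^2(\Omega)$ and $L^2(\GN)$. Under the first two equations of \eqref{ref}, Green's formula reads
\begin{equation}\label{green}
\re\,(\lambda^{-1}\partial_\nu u,u)_N=\sigma\big(\|u\|_\Omega^2+|\lambda|^{-2}\|\nabla u\|_\Omega^2\big)-\re\,(\lambda^{-1}f,u)_\Omega.
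\end{equation}
In particular $(S)$ has no eigenvalue with $\re\lambda>0$ and $\re Z(\lambda)\ge0$. Its eigenvalues are thus isolated and their real parts are bounded above.

\begin{lemma}\label{apriori}
There is $\delta\in(0,1/(2C_0))$ with the following property. For $\sigma$ in a compact subset of $[-2\delta,+\infty)$ and $|\omega|$ large, problem \eqref{ref} with data in $L^2$ has a unique solution, and
\[
\|u\|_\Omega+\|h\nabla u\|_\Omega+\|u\|_N+\|h\nabla u\|_N\lesssim\|g\|_N+h\|f\|_\Omega.
\]
\end{lemma}

\begin{proof}
By the Fredholm alternative it suffices to prove the estimate. Since $\GN$ and $\GD$ are disjoint closed sets, Ne\v cas' theorem \cite[Theorem 4.24]{Mc} gives $u|_{\partial\Omega}\in H^1(\partial\Omega)$ and $\partial_\nu u\in L^2(\partial\Omega)$. Rellich's identity holds for such functions on Lipschitz domains, see \cite{MS}.

As in \cite{CN}, take $Mu=2m\cdot\nabla u+cu$, with $c$ strictly between the two sides of the first inequality in \eqref{m}. Write $-h^2\Delta u-u=hf_1$, so that $|f_1|\le h|f|+3|\sigma u|$. Then
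\begin{multline*}
\int_\Omega(\dv m-c)|u|^2+(c-\dv m)|h\nabla u|^2+2\re\nabla m(h\nabla u,h\nabla\bar u)\\
=\re\int_\Omega f_1\,hM\bar u+\int_{\partial\Omega}\re(h\partial_\nu u\,hM\bar u)+m\cdot\nu\,(|u|^2-|h\nabla u|^2).
\end{multline*}
On $\GD$ the last integrand is $m\cdot\nu\,|h\partial_\nu u|^2\le0$. With $\mathcal E=\|u\|_\Omega^2+\|h\nabla u\|_\Omega^2$, Young's inequality gives
\[
\mathcal E+\|h\nabla u\|_N^2\le C\big(h^2\|f\|_\Omega^2+\|g\|_N^2+\sigma^2\mathcal E+\|u\|_N^2\big),
\]
where $C$ does not depend on $\sigma$. By \eqref{green},
\[
\|u\|_N^2+\sigma\big(\|u\|_\Omega^2+|\lambda|^{-2}\|\nabla u\|_\Omega^2\big)\le\|g\|_N\|u\|_N+h\|f\|_\Omega\,\mathcal E^{1/2}.
\]
If $|\sigma|\le2\delta$ and $\delta$ is small, we insert the second inequality into the first and absorb the terms in $\mathcal E$. If $\sigma\ge2\delta$, the second inequality bounds $\mathcal E$ and $\|u\|_N$, and the first then bounds $\|h\nabla u\|_N$.
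\end{proof}

Let $G(\lambda)$ be the operator $g\mapsto u|_{\GN}$ obtained for $f=0$. It is holomorphic in $\lambda$, and $G(\lambda)^*=G(\bar\lambda)$. Both $G$ and $G^*$ are uniformly bounded from $L^2(\GN)$ into $H^1(\GN)$ with its $h$-scaled norm. Let $\|\cdot\|_p$ denote the Schatten norms. On $\R^{n-1}$ one has \cite[Theorem 4.1]{Si}
\begin{equation}\label{KSS}
\|\theta(x)k(hD)\|_n^n\le(2\pi h)^{1-n}\int|\theta|^n\,dx\int|k|^n\,d\xi.
\end{equation}
We apply this in bi-Lipschitz charts with $k=(1+|\xi|^2)^{-1/2}$. For every bounded function $\theta$ we get
\begin{equation}\label{schatten}
\|\theta G\|_n^n+\|\theta G^*\|_n^n\lesssim h^{1-n}\int_{\GN}|\theta|^n.
\end{equation}
For $\sigma>-\delta$ and $|\omega|$ large we may thus define
\[
X=(az-1)G(\lambda),\qquad F(\lambda,z)=\det E(X).
\]
This is the regularized determinant of $I+X$, and it is holomorphic in $(\lambda,z)$.

Composing the operator of \eqref{pencil} with the inverse of that of \eqref{ref} gives a family $I+A_1A_2$ with $A_2A_1=X$. Here $A_1$ solves \eqref{ref} for $f=0$, and $A_2u=(az-1)u|_{\GN}$. Along any holomorphic curve, the order of vanishing of $F$ is therefore the algebraic multiplicity for \eqref{pencil}. Problem \eqref{pencil} is invariant under $(\lambda,z)\mapsto(-\lambda,-z)$. So the function
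\begin{equation}\label{mirror}
F(-\lambda,-z)=\overline{F(-\bar\lambda,-\bar z)}
\end{equation}
plays the same role for $\sigma<\delta$, and the two functions have the same divisor for $|\sigma|<\delta$.

If $u$ solves \eqref{ref} with $f=0$, then $(I+X)g=\lambda^{-1}\partial_\nu u+azu$. For $(\sigma,z)\in\cQ$, formula \eqref{green} yields $a_0|\re z|\,\|u\|_N\le\|(I+X)g\|_N$. Since $g=(I+X)g-(az-1)u$ and $X$ is compact,
\begin{equation}\label{inv}
\|(I+X)^{-1}\|\lesssim1\quad\text{on compact subsets of }\cQ.
\end{equation}

\subsection{High frequencies}

\begin{proposition}\label{det}
As $\omega\to+\infty$,
\[
\omega^{1-n}\log|F(\sigma+i\omega,z)|\le\Phi(\sigma,z)+o(1),
\]
locally uniformly for $\sigma>-\delta$ and $z\in\C$. Equality holds, locally uniformly, on $\cQ\cap\{\sigma>-\delta\}$.
\end{proposition}

The proof uses two lemmas. The first describes $G$ along one trajectory. A \emph{wave packet} at $q=(x,\xi)$ is a family $g=c_h\,\theta\,e^{-i\Theta/h}$ of norm $1$ in $L^2(\GN)$, where $c_h\in\C$, $\theta$ is a smooth cut-off with $\theta(x)\ne0$, and the smooth phase satisfies
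\[
\Theta(x)=0,\qquad d\Theta(x)=\xi,\qquad \im\Theta\le-c\,|\cdot-x|^2\quad(c>0).
\]
Wave packets at distinct points of $\cT$ are asymptotically orthogonal, and $ag=a(x)g+o(1)$.

Fix $\sigma>-\delta$. For $q\in\cH$ we work in $\ell^2(\mathbb Z)$ with its canonical basis $(e_k)$, and we let $a$ act by $ae_k=a(q_k)e_k$. For a bounded function $c$ on $\GN$, put
\[
B_c\,e_k=\rho_{k+1}^{1/2}(c_k+\rho_k)\,e_k+e^{-\sigma\ell_k}\rho_k^{1/2}(c_{k+1}-\rho_{k+1})\,e_{k+1}.
\]
For $q\notin\cH$ we work in $\C e_0$ and set $G_q=(1+\rho)^{-1}$.

\begin{lemma}\label{model}
For almost every $q\in\cH$ there is a lower triangular operator $G_q$, with diagonal entries $(1+\rho_k)^{-1}$ and norm bounded independently of $q$, such that
\begin{equation}\label{GB}
G_qB_1=B_1-B_0.
\end{equation}
For almost every $q\in\cT$, every wave packet $g$ at $q$ and every non-commutative polynomial $W$,
\[
\big(W(a,G,G^*)g,g\big)_N\longrightarrow\big(W(a,G_q,G_q^*)e_0,e_0\big)\quad\text{as }\omega\to+\infty.
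\]
\end{lemma}

\begin{proof}
If $|\xi|>1$, the WKB construction gives an approximate solution of $\lambda^2u=\Delta u$, to any order, which has trace $g$ and decays away from the boundary at rate $\omega\sqrt{|\xi|^2-1}$. It satisfies $\lambda^{-1}\partial_\nu u=\rho g+o(1)$. Lemma \ref{apriori} gives $Gg=(1+\rho)^{-1}g+o(1)$. In the same way $G^*g=(1+\bar\rho)^{-1}g+o(1)$.

Let now $q\in\cH$. We use Gaussian beams with transversal reflections \cite{Ra}. Along the path from $q_k$ to $q_{k+1}$ there is a function $u_k$, vanishing on $\GD$, with $(\lambda^2-\Delta)u_k=o(1)$ in $L^2(\Omega)$. Up to a negligible correction it is a sum of terms $e^{-\lambda\Theta}(b_0+\lambda^{-1}b_1+\cdots)$, one for each segment, where $\Theta$ equals the arclength on the ray. Its traces in $L^2(\GN)$ are
\begin{align*}
u_k&=\rho_{k+1}^{1/2}\,g_k+e^{-\sigma\ell_k}\rho_k^{1/2}\,g_{k+1}+o(1),\\
\lambda^{-1}\partial_\nu u_k&=\rho_k\,\rho_{k+1}^{1/2}\,g_k-e^{-\sigma\ell_k}\rho_{k+1}\,\rho_k^{1/2}\,g_{k+1}+o(1).
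\end{align*}
Here $g_k$ and $g_{k+1}$ are wave packets at $q_k$ and $q_{k+1}$. They do not depend on $\sigma\in\R$, and either of them can be prescribed. The normalizing factors are dictated by \eqref{green} at $\sigma=0$. Starting from $g_0=g$ we obtain $g_k$ for all $k\in\mathbb Z$. By \eqref{per}, for almost every $q$ these packets are asymptotically orthonormal.

Let $\iota$ be the linear map $e_k\mapsto g_k$ on finitely supported sequences. The traces above and Lemma \ref{apriori} give
\[
G\,\iota B_1e_k=\iota(B_1-B_0)e_k+o(1).
\]
By successive elimination, $e_0=B_1w_K\pm\eta_Ke_K$, where $w_K$ is a combination of $e_0,\dots,e_{K-1}$ and
\[
\eta_K=\Big(\frac{\rho_0}{\rho_K}\Big)^{1/2}\prod_{j=0}^{K-1}e^{-\sigma\ell_j}\frac{1-\rho_{j+1}}{1+\rho_j}
\le C\rho_K^{-1/2}\exp\Big(-\frac12\sum_{j=0}^{K-1}\rho_j\Big).
\]
We used Lemma \ref{rays} and $\delta C_0<1/2$. As $\log\rho$ is integrable and $[\rho]>0$, Birkhoff's theorem gives $\eta_K\to0$ almost everywhere. Since $G$ is uniformly bounded,
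\[
Gg_0=\iota(B_1-B_0)w_K+O(\eta_K)+o(1).
\]
It follows that $(B_1-B_0)w_K$ is a Cauchy sequence in $\ell^2$. We define $G_qe_0$ as its limit, and $G_qe_k$ in the same way. This matrix is lower triangular, has the stated diagonal and satisfies \eqref{GB}. Its norm is at most $\limsup\|G\|$.

For $G^*=G(\bar\lambda)$ we use the beams of frequency $-\bar\lambda=-\sigma+i\omega$. They satisfy
\[
\bar\lambda^{-1}\partial_\nu u_k+u_k=\rho_{k+1}^{1/2}(1-\rho_k)g_k+e^{\sigma\ell_k}\rho_k^{1/2}(1+\rho_{k+1})g_{k+1}+o(1).
\]
The same elimination, run backwards, approximates $G^*g_k$ by finite combinations of the $g_j$. By asymptotic orthonormality, the resulting matrix is $G_q^*$. The assertion on $W$ follows by induction on its degree.
\end{proof}

The families $a$, $B_c$ and $G_q$, $q\in\cH$, are bounded, measurable and covariant: replacing $q$ by $q_1$ shifts both matrix indices by one. Such families form a von Neumann algebra with the finite trace $\Tr A=\int_\cH(A_qe_0,e_0)\,dq$. The logarithm of its Fuglede--Kadison determinant is
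\[
\Lambda(A)=\inf_{\epsilon>0}\tfrac12\Tr\log(A^*A+\epsilon).
\]
It satisfies $\Lambda(AB)=\Lambda(A)+\Lambda(B)$ and $\Lambda(e^A)=\re\Tr A$, see \cite{FK,HS}. Formulas of the following kind are known \cite{De}. We include a proof.

\begin{lemma}\label{bidiag}
Let $Be_k=b_ke_k+b'_ke_{k+1}$, where $b$ and $b'$ are bounded on $\cH$ and $\log|b|$, $\log|b'|$ are integrable. Then
\[
\Lambda(B)=\int_\cH\max\big([\log|b|],[\log|b'|]\big)\,dq.
\]
\end{lemma}

\begin{proof}
Let $A=B^*B+\epsilon$, and let $A^{(K)}$ be its block with indices in $\{0,\dots,K-1\}$. Jensen's inequality, applied to the eigenvectors of $A^{(K)}$, gives
\[
\Tr\log A\le\frac1K\int_\cH\log\det A^{(K)}\,dq.
\]
The right side tends to the left side as $K\to\infty$. Indeed $A$ is tridiagonal, so the analogous convergence holds with a polynomial in place of the logarithm. Exchanging the infima in $\epsilon$ and $K$, we obtain
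\[
2\Lambda(B)=\inf_K\frac1K\int_\cH\log\det(B^*B)^{(K)}\,dq.
\]
By Fischer's inequality the integrals are subadditive in $K$, so this infimum is a limit. The Cauchy--Binet formula gives
\[
\det(B^*B)^{(K)}=\sum_{k=0}^K\ \prod_{0\le j<k}|b_j|^2\prod_{k\le j<K}|b'_j|^2.
\]
By Birkhoff's theorem, $K^{-1}$ times the logarithm of this sum tends to $2\max([\log|b|],[\log|b'|])$ almost everywhere. The convergence also holds in $L^1$, because ergodic averages of an integrable function are uniformly integrable.
\end{proof}

\begin{proof}[Proof of Proposition \ref{det}]
Fix $(\sigma,z)$. Put $Y=E(X)$, $X_q=(az-1)G_q$ and $Y_q=E(X_q)$. For $0<\epsilon<1$ let $f_\epsilon(t)=\frac12\log\max(t,\epsilon)$. Then $\log|F|\le\tr f_\epsilon(Y^*Y)$. We claim that
\begin{equation}\label{trace}
h^{n-1}\tr f_\epsilon(Y^*Y)\longrightarrow\int_\cT\big(f_\epsilon(Y_q^*Y_q)e_0,e_0\big)\,dq.
\end{equation}

Choose finitely many disjoint volume-preserving charts in the smooth part of $\GN$, and a smooth function $0\le\theta\le1$ supported in their union. We can make $\int(1-\theta^2)^n$ as small as we wish. In each chart let $g_q$ be the normalized Gaussian coherent states, and set
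\[
Q=h^{1-n}\int_{|\xi|\le M}(\,\cdot\,,\theta g_q)\,\theta g_q\,dq=\theta\,k_h(hD)\,\theta,
\]
summed over the charts. Here $k_h$ is the indicator of $\{|\xi|\le M\}$ convolved with a Gaussian of width $\sqrt h$. Lemma \ref{model}, polynomial approximation and dominated convergence give
\[
h^{n-1}\tr\big(Qf_\epsilon(Y^*Y)\big)\longrightarrow\int_{|\xi|\le M}\theta^2\big(f_\epsilon(Y_q^*Y_q)e_0,e_0\big)\,dq.
\]
The function $f_\epsilon(t)/(t-1)$ is continuous, and $Y-I$ is $X^n$ times a bounded operator commuting with $X$. Since $Y^*Y-I=(Y-I)^*Y+(Y-I)$, H\"older's inequality yields
\[
\|(I-Q)f_\epsilon(Y^*Y)\|_1\lesssim\big(\|(I-Q)X\|_n+\|(I-Q)X^*\|_n\big)\|X\|_n^{n-1}.
\]
Write $I-Q=(1-\theta^2)+\theta(1-k_h(hD))\theta$. We apply \eqref{schatten} to the first term. For the second we use \eqref{KSS} with $k=(1-k_h)(1+|\xi|^2)^{-1/2}$, together with the $H^1$ bounds on $\theta X$ and $\theta X^*$. We find
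\[
\limsup h^{n-1}\big(\|(I-Q)X\|_n^n+\|(I-Q)X^*\|_n^n\big)\le C\int(1-\theta^2)^n+\frac{C_\theta}{M}.
\]
Letting $M\to\infty$ and then $\theta\to1$ proves \eqref{trace}.

Now let $\epsilon\to0$. The right side of \eqref{trace} decreases to
\begin{equation}\label{limit}
\int_{\cT\setminus\cH}\log\Big|E\Big(\frac{az-1}{1+\rho}\Big)\Big|\,dq+\Lambda(I+X_q)+\re\sum_{j=1}^{n-1}\frac{\Tr(-X_q)^j}{j}.
\end{equation}
Since $X_q$ is triangular, the traces in the sum involve only its diagonal $(az-1)/(1+\rho)$. By \eqref{GB} we have $(I+X_q)B_1=B_{az}$, so $\Lambda(I+X_q)=\Lambda(B_{az})-\Lambda(B_1)$. We compute both terms with Lemma \ref{bidiag}. The factors $\rho^{1/2}$ cancel. For $B_1$ the maximum is given by the diagonal, because $-\sigma[\ell]\le[\rho]/2$. Hence $\Lambda(I+X_q)$ equals \eqref{maxform} minus $\int_\cH\log(1+\rho)\,dq$, and \eqref{limit} equals $\Phi(\sigma,z)$. This proves the upper bound.

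If $(\sigma,z)\in\cQ$, then \eqref{inv} gives $\log|F|=\tr f_\epsilon(Y^*Y)$ for a fixed small $\epsilon$, and equality follows.

Finally, by Cauchy's estimates $X$ is Lipschitz in $(\sigma,z)$ for the operator norm, uniformly in $\omega$. The proof is therefore unchanged if $(\sigma,z)$ depends on $\omega$ and converges. As $\Phi$ is continuous, both assertions are locally uniform.
\end{proof}

\section{Distribution of the eigenvalues}\label{s3}

Our first result needs no ergodicity.

\begin{theorem}\label{T1}
Assume \eqref{m}--\eqref{mom}, and let $J$ be defined by \eqref{Phi} and \eqref{J}.
\begin{itemize}
\item[(i)] For every $\sigma>-\alpha$ the eigenvalues satisfy
\[
\limsup_{R\to\infty}\frac{2\pi n}{R^n}\sum_{0<\im\lambda\le R}(\re\lambda-\sigma)_+\le J(\sigma)-\psi(\mu_0).
\]
\item[(ii)] Formula \eqref{W} holds for $\sigma=0$. Its coefficient is positive if and only if $\inf_\omega\re Z_*(i\omega)<0$.
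\item[(iii)] Suppose that $\mu$ is carried by $(0,\tau]$ and that $\mu(\{\tau\})\ne0$, so that $\alpha$ is arbitrary. Then there is $\sigma_0<0$ such that $J'(\sigma)$ exists and \eqref{W} holds for every $\sigma<\sigma_0$.
\end{itemize}
\end{theorem}

We first join the two determinants. For $\omega>0$ large, set
\[
\Psi_\omega^+(s,z)=\omega^{1-n}\log|F(i\omega+s,z)|,\qquad
\Psi_\omega^-(s,z)=\Psi_\omega^+(-\bar s,-\bar z)+H(\re s,z).
\]
These functions are plurisubharmonic on any given bounded part of $\{\re s>-\delta\}$ and $\{\re s<\delta\}$ respectively. By Proposition \ref{det} and Lemma \ref{sub} they are bounded in $L^1_\loc$. By the remark after \eqref{mirror}, their difference is pluriharmonic on $\{|\re s|<\delta\}$. It tends to $0$ on $\cQ$, hence on the whole overlap and with all its derivatives.

Let $\Psi_\omega$ be obtained by gluing $\Psi^\pm_\omega$ with a fixed partition of unity in $\re s$. It is subharmonic in $z$. Locally it is plurisubharmonic up to a smooth term which tends to $0$, so the convergence statements of Lemma \ref{sub} apply to it. Define the defect
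\[
\varepsilon(\lambda,z)=\Phi(\sigma,z)-\Psi_\omega(\sigma,z),\qquad \varepsilon(\lambda)=\varepsilon(\lambda,Z(\lambda)).
\]
By Proposition \ref{det}, locally uniformly in $(\sigma,z)$,
\begin{equation}\label{sign}
\varepsilon(\lambda,z)\ge-o(1),\qquad \varepsilon(\lambda,z)\to0\ \text{ on }\cQ.
\end{equation}
For bounded $y$ we also have $\Psi_{\omega+y}(\sigma,z)=(1+O(h))\Psi_\omega(\sigma+iy,z)+O(h)$.

Put $v_\omega(s)=\Psi_\omega(s,Z(i\omega+s))$. By \eqref{discrete}, \eqref{sign} and Lemma \ref{sub}, every sequence $\omega\to\infty$ has a subsequence along which $Z(i\omega+\cdot)\to\zeta\in\cZ$ and $v_\omega\to v$ in $L^1_\loc$. The function $v$ is subharmonic and
\begin{equation}\label{local}
v\le V_\zeta,\qquad v(s)=V_\zeta(s)\ \text{ if }(\re s,\zeta(s))\in\cQ.
\end{equation}
Along this subsequence,
\begin{equation}\label{line}
\langle\varepsilon(i\omega+\cdot)\rangle\to\langle V_\zeta-v\rangle\quad\text{locally uniformly.}
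\end{equation}
We call $(\zeta,v)$ a \emph{local limit}. Let
\[
D_R(\sigma)=\frac n{R^n}\int_{\sqrt R}^R\omega^{n-1}\varepsilon(\sigma+i\omega)\,d\omega.
\]

\begin{lemma}\label{count}
Every sequence $R\to\infty$ has a subsequence along which $D_R$ converges locally uniformly on $(-\alpha,+\infty)$ to a continuous function $D\ge0$, and
\begin{equation}\label{vague}
\frac{2\pi n}{R^n}\sum_{0<\im\lambda\le R}\delta_{\re\lambda}\longrightarrow(J-D)''\quad\text{vaguely.}
\end{equation}
If $\langle V_\zeta-v\rangle(\sigma)=0$ for all local limits, then $D(\sigma)=0$. If $D(\sigma)=0$ and $J'(\sigma)$ exists, then \eqref{W} holds along the subsequence.
\end{lemma}

\begin{proof}
By \eqref{sign} and \eqref{line}, the integrals of $|\varepsilon|$ over unit vertical segments are bounded, locally uniformly in $\sigma$. Up to $o(1)$, $D_R$ is therefore an average of the functions $\langle\varepsilon(i\omega+\cdot)\rangle$ with $\omega\ge\sqrt R$. By \eqref{line} these functions approach a locally bounded and locally uniformly Lipschitz family of non-negative functions. This gives the existence of $D$ and the criterion for $D(\sigma)=0$.

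For a test function $\varphi$ on $\{\re s>-\alpha\}$, the Poincar\'e--Lelong formula reads
\begin{equation}\label{PL}
\omega^{1-n}\sum_\lambda\varphi(\lambda-i\omega)=\frac1{2\pi}\int v_\omega\,\Delta\varphi+o(1).
\end{equation}
In particular a unit box at height $\omega$ contains $O(\omega^{n-1})$ eigenvalues. Take $\varphi(\sigma+iy)=f(\sigma)\chi(y)$, multiply by $\omega^{n-1}$ and integrate over $[\sqrt R,R]$. After the change of variable $\omega+y\to\omega$, the term containing $\chi''$ is $o(R^n)$ because $\int\chi''=0$. Using \eqref{J} with $Z$ in place of $Z_*$, we get
\[
\frac{2\pi n}{R^n}\sum_{0<\im\lambda\le R}f(\re\lambda)=\int f''\,(J-D_R)\,d\sigma+o(1).
\]
This is \eqref{vague}. It shows that $J-D$ is convex. By \eqref{sign} and Proposition \ref{propJ}, $J-D=\psi(\mu_0)$ for large $\sigma$.

Suppose now that $D(\sigma)=0$ and that $J'(\sigma)$ exists. The convex function $J-D$ lies below $J$ and touches it at $\sigma$. So it is differentiable there, with derivative $J'(\sigma)$. The measure $(J-D)''$ thus has no atom at $\sigma$ and has mass $-J'(\sigma)$ on $(\sigma,+\infty)$. The real parts of the eigenvalues are bounded above, and \eqref{W} follows.
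\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(i) Along a subsequence given by Lemma \ref{count}, the normalized sum tends to $J(\sigma)-D(\sigma)-\psi(\mu_0)$, and $D\ge0$.

(ii) By \eqref{discrete} and \eqref{local}, every local limit satisfies $v=V_\zeta$ almost everywhere on the imaginary axis. Hence $D(0)=0$. We conclude with Proposition \ref{propJ} and Lemma \ref{count}.

(iii) By dominated convergence, $e^{\lambda\tau}Z(\lambda)$ and $e^{\lambda\tau}Z_*(\lambda)$ tend to $\mu(\{\tau\})$ as $\sigma\to-\infty$, uniformly in $\omega$. With Cauchy's estimates, this gives $\sigma_0\le\sigma_1$ such that every $\zeta\in\cZ$ satisfies
\[
|\zeta(s)|>2/a_0,\qquad \partial_y\arg\zeta(s)=\re\frac{\zeta'(s)}{\zeta(s)}\le-\frac\tau2\qquad(s=\sigma+iy,\ \sigma<\sigma_0).
\]
By Lemma \ref{propPhi}, $V_\zeta$ is harmonic on the open set
\[
\mathcal O=\{s:\ \re s<\sigma_0,\ \zeta(s)\notin i\R_+\}.
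\]
This set omits only a discrete subset of each line $\re s=\sigma<\sigma_0$. Lemma \ref{sub} and \eqref{hull} show that $J'(\sigma)$ exists.

Let $(\zeta,v)$ be a local limit. From any point of $\mathcal O$ one can move vertically inside $\mathcal O$ to a point where $\re\zeta<0$. At that point the non-positive subharmonic function $v-V_\zeta$ vanishes, by \eqref{local}. The maximum principle gives $v=V_\zeta$ on $\mathcal O$. Thus $D(\sigma)=0$ for $\sigma<\sigma_0$, and Lemma \ref{count} applies.
\end{proof}

We turn to ergodic billiards. In this case
\[
\Phi(\sigma,z)=\psi(z)+L\big(-\gamma(z)-\sigma\big)_+,
\]
so that $J$ depends on the geometry only through $|\Omega|$ and the distribution of $a$ on $\GN$.

\begin{theorem}\label{T2}
Assume \eqref{m} and \eqref{mom}, and suppose that the billiard flow of $\Omega$ is ergodic.
\begin{itemize}
\item[(i)] Fix $\mu$ and regard $N$ and $J$ as functions of $\mu_0$ too. Then
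\[
\frac{N(\sigma,R)}{R^n}\longrightarrow-\frac{J'(\sigma)}{2\pi n}\quad\text{in }L^1_\loc\big((-\alpha,+\infty)\times(0,+\infty),\,d\sigma\,d\mu_0\big).
\]
\item[(ii)] Fix $\mu_0>0$ and real numbers $\mu_1,\dots,\mu_d$, not all zero, and let $\mu=\sum_{j=1}^d\mu_j\delta_{j\tau}$. For almost every $\tau>0$, formula \eqref{W} holds at every $\sigma\in\R$ where $J$ is differentiable. For the same $\tau$ and every continuous, $2\pi i/\tau$-periodic function $f$ supported in a vertical strip of finite width,
\begin{equation}\label{cyl}
\frac1{R^n}\sum_{0<\im\lambda\le R}f(\lambda)\longrightarrow\frac{\tau}{4\pi^2n}\int_{\{0\le\im s<2\pi/\tau\}}f\,\Delta V_Z.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{L1}
\Psi_\omega\to\Phi\quad\text{in }L^1_\loc(\C^2).
\end{equation}
Let $\Psi$ be the limit of a subsequence. It is plurisubharmonic, and $\Psi\le\Phi$ with equality on $\cQ$. On the open sets
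\[
U_\pm=\{(s,z):\ z\notin\mathcal C_\pm,\ \pm(\re s+\gamma(z))>0\},
\]
the function $\Phi=\Phi_\pm$ is pluriharmonic. These sets are connected, since $\C\setminus\mathcal C_\pm$ is connected and $\gamma$ is continuous. They contain the points $\pm(1,1)$ of $\cQ$. The maximum principle gives $\Psi=\Phi$ on $U_+\cup U_-$, which has full measure. This proves \eqref{L1}.

\smallskip
(i) Let $\hat\mu=Z-\mu_0$, and let $\varphi\ge0$ be a test function on $\{\re s>-\alpha\}$. Integrating with respect to area, consider the two subharmonic functions of $t\in\C$
\[
\int\varphi(s)\,\Psi_\omega\big(s,t+\hat\mu(i\omega+s)\big),\qquad
\int\varphi(s)\,\Phi\big(\re s,t+\hat\mu(i\omega+s)\big).
\]
By \eqref{L1} their difference tends to $0$ in $L^1_\loc(\C)$. By Lemma \ref{sub} (ii), used for horizontal lines, its integral against a test function on the real axis tends to $0$ as well. In view of \eqref{sign}, this means that
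\[
\int_I\int_K\int_\omega^{\omega+1}|\varepsilon(\sigma+iy)|\,dy\,d\sigma\,d\mu_0\to0
\]
for all compact intervals $I\subset(0,+\infty)$ and $K\subset(-\alpha,+\infty)$. Hence $D_R\to0$ in $L^1_\loc(d\sigma\,d\mu_0)$.

Every sequence $R\to\infty$ thus has a subsequence along which $D_R\to0$ in $L^1_\loc(d\sigma)$ for almost every $\mu_0$. By Lemma \ref{count}, \eqref{W} then holds along it for almost every $(\sigma,\mu_0)$. The bound $N(\sigma,R)\lesssim R^n$ given by \eqref{PL} is locally uniform in $\mu_0$, because local limits can also be extracted when $\mu_0$ varies in $I$. Dominated convergence gives (i).

\smallskip
(ii) Write $Z(\lambda)=p(\tau\lambda)$ with $p(w)=\mu_0+\sum_j\mu_je^{-jw}$. Fix compact intervals $I\subset(0,+\infty)$ and $K\subset\R$. For $\sigma\in K$ set $d_\lambda(w)=\varepsilon(\lambda,p(w))$, so that $\varepsilon(\lambda)=d_\lambda(\tau\lambda)$.

The function $d_\lambda$ is a difference of two $2\pi i$-periodic subharmonic functions. Since $\re p$ takes both signs, \eqref{sign} and Lemma \ref{sub} show that these two functions are bounded in $L^1_\loc$, uniformly in $\lambda$. Their Riesz measures are then locally bounded too. Let $c_\lambda(x)$ be the mean of $d_\lambda$ on the line $\re w=x$. The $c_\lambda$ are locally uniformly Lipschitz. Convergence in \eqref{L1} persists after composition with $p$, since it does so in measure and the composed functions are relatively compact in $L^1_\loc$. It follows that
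\begin{equation}\label{mean}
\frac1R\int_R^{2R}\int_K\sup_{\tau\in I}|c_\lambda(\tau\sigma)|\,d\sigma\,d\omega\to0.
\end{equation}
We claim that, uniformly for $\sigma\in K$,
\begin{equation}\label{LLN}
\int_I\Big|\frac1R\int_R^{2R}\big(d_\lambda(\tau\lambda)-c_\lambda(\tau\sigma)\big)\,d\omega\Big|\,d\tau\lesssim R^{-1/14}.
\end{equation}

Let $d^\eta_\lambda$ be the convolution of $d_\lambda$ with a smooth radial mollifier of radius $\eta$, and let $c^\eta_\lambda$ be its vertical mean. Mollification changes $\log|w|$ only for $|w|\le\eta$, by a function whose absolute value has integral $O(\eta)$ on every line. So $|d_\lambda-d^\eta_\lambda|$ has integral $O(\eta)$ on every unit segment of a fixed vertical strip. The path $\tau\mapsto\tau\lambda$, $\tau\in I$, consists of $O(\omega)$ such segments and has speed at least $\omega$. Replacing $d_\lambda$ and $c_\lambda$ by $d_\lambda^\eta$ and $c_\lambda^\eta$ therefore changes the left side of \eqref{LLN} by $O(\eta)$.

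The derivatives of $d^\eta_\lambda$ up to order four are $O(\eta^{-6})$. We cut off in $\tau$ and expand in Fourier series, with a fixed large period $2\pi T$ in $\tau$. For $\tau\in I$ and $y\in\R$ this gives
\[
d^\eta_\lambda(\tau\sigma+iy)-c^\eta_\lambda(\tau\sigma)=\sum_{k\ne0}\sum_{l}c_{kl}(\lambda)\,e^{iky+il\tau/T},\qquad
\sum_{k,l}\sup_\lambda|c_{kl}(\lambda)|\lesssim\eta^{-6}.
\]
For $k\ne0$, Plancherel's theorem yields
\[
\Big\|\frac1R\int_R^{2R}c_{kl}(\lambda)\,e^{ik\tau\omega}\,d\omega\Big\|_{L^2(d\tau)}\lesssim R^{-1/2}\sup_\lambda|c_{kl}(\lambda)|.
\]
The left side of \eqref{LLN} is thus $O(\eta+\eta^{-6}R^{-1/2})$. The choice $\eta=R^{-1/14}$ proves the claim.

Integrate \eqref{LLN} over $K$ and sum over large $R=2^j$. With \eqref{mean} we find that, for almost every $\tau\in I$,
\[
\frac1R\int_R^{2R}\int_K\varepsilon(\sigma+i\omega)\,d\sigma\,d\omega\to0\quad\text{as }R=2^j\to\infty.
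\]
By \eqref{sign} the same holds for $|\varepsilon|$, and then for all $R\to\infty$. We exhaust $(0,+\infty)$ and $\R$ by countably many intervals $I$ and $K$. For almost every $\tau$, all the limits $D$ then vanish identically, and Lemma \ref{count} gives \eqref{W}.

For these $\tau$ we may also replace $v_\omega$ by $V_Z(i\omega+\cdot)$ in \eqref{PL}, with an error whose mean in $\omega$ tends to $0$. Let $f$ be smooth, take $\varphi(s)=f(i\omega+s)\chi(\im s)$, and integrate against $\omega^{n-1}d\omega$. This gives \eqref{cyl}. Continuous functions $f$ follow by approximation.
\end{proof}

\begin{remark}
By Lemma \ref{propPhi}, the measure $\Delta V_Z$ in \eqref{cyl} is carried by three sets.
\begin{itemize}
\item The set $\re\lambda=-\gamma(Z(\lambda))$ corresponds to waves which fill $\Omega$. This is a law of Sabine type, in which the reflection coefficient is evaluated at the complex frequency itself.
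\item The set $Z(\lambda)\in i\R_+$ corresponds to surface waves along $\GN$.
\item The set $Z(\lambda)\in[-1/a_0,1/a_0]$ corresponds to incidences at which the reflection coefficient is zero or infinite.
\end{itemize}
\end{remark}

\begin{remark}
We do not know whether Theorem \ref{T2} holds for every gain and every delay. The convergence \eqref{L1} alone does not control the restriction to one given complex curve. We also do not know whether equality holds in Theorem \ref{T1} (i) for all $\sigma$ when the billiard is not ergodic.
\end{remark}

\section{Examples}\label{s4}

We denote by $\mathsf b_k$ the volume of the unit ball of $\R^k$. By Lemma \ref{rays}, $L/(2\pi n)=(2\pi)^{-n}\mathsf b_n|\Omega|$ is Weyl's constant.

\begin{example}\label{wide}
Let $\mu=\mu_1\delta_\tau$ with $\mu_1\neq0$. On the line $\re\lambda=\sigma$ the impedance runs over the circle of centre $\mu_0$ and radius $t=|\mu_1|e^{-\sigma\tau}$. If $-\sigma$ is large, then $\Phi=\Phi_-$ on this circle, and Jensen's formula gives
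\[
J(\sigma)=\Phi_-(0,\mu_0)-\sigma L+\int_\cT\log^+\frac{at}{|\bar\rho-a\mu_0|}\,dq.
\]
For large $t$ the integrand is positive exactly when $|\xi|^2<1+a^2(t^2-\mu_0^2)$. Theorem \ref{T1} (iii) gives, for every $\tau>0$ and all sufficiently negative $\sigma$,
\[
N(\sigma,R)\sim\frac{R^n}{(2\pi)^n}\Big(\mathsf b_n|\Omega|+\frac{\tau\,\mathsf b_{n-1}}n\int_{\GN}\big(1+a^2(\mu_1^2e^{-2\sigma\tau}-\mu_0^2)\big)^{\frac{n-1}2}\,dx\Big).
\]
The boundary term is unbounded as $\sigma\to-\infty$. The number of eigenvalues of modulus at most $R$, divided by $R^n$, therefore tends to infinity. This holds however small $\mu_1$ is, and so also in the exponentially stable range of \cite{CN,NP}.
\end{example}

\begin{example}
Keep $\mu=\mu_1\delta_\tau$, assume $|\mu_1|>\mu_0$, and set $\beta=\sqrt{\mu_1^2-\mu_0^2}$. By Lemma \ref{sub} (iii), $J'(0)$ is the mean of $\partial_\sigma V_Z$ on the imaginary axis. Green's formula on the disc $|z-\mu_0|<|\mu_1|$ gives
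\[
-J'(0)=\frac L\pi\arccos\frac{\mu_0}{|\mu_1|}+\frac\tau{2\pi}\int_{|z-\mu_0|<|\mu_1|}\Delta_z\Phi(0,z).
\]
The sign of $r_z$ does not depend on $q$, so $\Phi(0,z)=\psi(z)+\int_\cH(r_z)_+\,dq$. The measure $(2\pi)^{-1}\Delta_z\Phi(0,z)$ is therefore carried by the imaginary axis $z=iy$. Each $q\in\cH$ contributes the density $\pi^{-1}a\rho/(\rho^2+a^2y^2)$, and each $q\notin\cH$ contributes a unit mass at $y=|\rho|/a$. The disc meets the axis in $|y|<\beta$. Theorem \ref{T1} (ii) gives, for every $\tau>0$,
\[
N(0,R)\sim\frac{R^n}{(2\pi)^n}\Big(\frac{\mathsf b_n|\Omega|}\pi\arccos\frac{\mu_0}{|\mu_1|}+\frac\tau n\int_{\GN}k(a\beta)\,dx\Big),
\]
where
\[
k(t)=\frac2\pi\int_{|\xi|<1}\arctan\frac t{\sqrt{1-|\xi|^2}}\,d\xi+\mathsf b_{n-1}\big((1+t^2)^{\frac{n-1}2}-1\big).
\]
Up to normalization, $k(t)$ is the difference between the values at $t$ and $-t$ of the self-adjoint boundary coefficient of \cite{HI}. For $n=2$, differentiation in $t$ shows that $k(t)=2t$. With Example \ref{wide}, this gives the two formulas of the introduction.
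\end{example}

\begin{example}
Let $\mu=\sum_j\mu_j\delta_{\tau_j}+\mu_c$ satisfy \eqref{mom}, with rationally independent delays $\tau_j$ and $\mu_c$ without atoms. Kronecker's theorem gives $\inf_\omega\re Z_*(i\omega)=\mu_0-\sum_j|\mu_j|$. By Theorem \ref{T1} (ii), $R^{-n}N(0,R)$ has a positive limit if $\sum_j|\mu_j|>\mu_0$ and tends to $0$ otherwise. The limit does not depend on $\mu_c$. So no additional memory kernel with an exponential moment can change the leading term in the number of unstable modes.
\end{example}

\begin{example}
Let $\mu$ have no atoms. This covers $d\mu=k(s)\,ds$ with $e^{\alpha s}k$ integrable, singular measures of Cantor type, and $\mu=0$. Then $Z_*=\mu_0$, and $N(0,R)=o(R^n)$ whatever the size and sign of $\mu$. If the billiard is ergodic, Theorem \ref{T2} (i) gives, in $L^1_\loc(d\sigma\,d\mu_0)$ on $\{\sigma>-\alpha\}$,
\[
\frac{N(\sigma,R)}{R^n}\longrightarrow\frac{\mathsf b_n|\Omega|}{(2\pi)^n}\,\mathbf 1_{\{\sigma<-\gamma(\mu_0)\}},
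\]
where
\[
\gamma(\mu_0)=\frac1{n\mathsf b_n|\Omega|}\int_{\GN}\int_{|\xi|<1}\log\Big|\frac{\rho+a\mu_0}{\rho-a\mu_0}\Big|\,d\xi\,dx.
\]
In this averaged sense, and provided $\gamma(\mu_0)<\alpha$, Weyl's law holds and almost all modes decay at the single rate $\gamma(\mu_0)$. This is the analogue for boundary memory of the concentration theorem of \cite{Sj}.
\end{example}

\begin{thebibliography}{99}

\bibitem{Br} L.~G. Brown, Lidskii's theorem in the type II case, in \emph{Geometric methods in operator algebras} (Kyoto, 1983), Pitman Res. Notes Math. 123, 1986.

\bibitem{Bu} L.~A. Bunimovich, On the ergodic properties of nowhere dispersing billiards, \emph{Comm. Math. Phys.} 65 (1979).

\bibitem{CN} P. Cornilleau, S. Nicaise, Energy decay for solutions of the wave equation with general memory boundary conditions, arXiv:0902.1823.

\bibitem{DLP} R. Datko, J. Lagnese, M.~P. Polis, An example on the effect of time delays in boundary feedback stabilization of wave equations, \emph{SIAM J. Control Optim.} 24 (1986).

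\bibitem{De} C. Deninger, Determinants on von Neumann algebras, Mahler measures and Ljapunov exponents, \emph{J. Reine Angew. Math.} 651 (2011).

\bibitem{FK} B. Fuglede, R.~V. Kadison, Determinant theory in finite factors, \emph{Ann. of Math.} 55 (1952).

\bibitem{Ga} J. Galkowski, The quantum Sabine law for resonances in transmission problems, \emph{Pure Appl. Anal.} 1 (2019).

\bibitem{GS} I.~C. Gohberg, E.~I. Sigal, An operator generalization of the logarithmic residue theorem and the theorem of Rouch\'e, \emph{Math. USSR Sb.} 13 (1971).

\bibitem{HS} U. Haagerup, H. Schultz, Brown measures of unbounded operators affiliated with a finite von Neumann algebra, \emph{Math. Scand.} 100 (2007).

\bibitem{HI} A. Hassell, V. Ivrii, Spectral asymptotics for the semiclassical Dirichlet to Neumann operator, arXiv:1505.04894.

\bibitem{Ho} L. H\"ormander, \emph{Notions of convexity}, Birkh\"auser, 1994.

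\bibitem{Iv} V. Ivrii, 100 years of Weyl's law, arXiv:1608.03963.

\bibitem{JT} B. Jessen, H. Tornehave, Mean motions and zeros of almost periodic functions, \emph{Acta Math.} 77 (1945).

\bibitem{Mc} W. McLean, \emph{Strongly elliptic systems and boundary integral equations}, Cambridge University Press, 2000.

\bibitem{MS} A. Moiola, E.~A. Spence, Acoustic transmission problems: wavenumber-explicit bounds and resonance-free regions, arXiv:1702.00745.

\bibitem{MHM} F. Monteghetti, G. Haine, D. Matignon, Asymptotic stability of the multidimensional wave equation coupled with classes of positive-real impedance boundary conditions, arXiv:1812.04844.

\bibitem{NP} S. Nicaise, C. Pignotti, Stability and instability results of the wave equation with a delay term in the boundary or internal feedbacks, \emph{SIAM J. Control Optim.} 45 (2006).

\bibitem{Pe} V. Petkov, Weyl formula for the eigenvalues of the dissipative acoustic operator, arXiv:2104.02341.

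\bibitem{PS} V. Petkov, L. Stojanov, On the number of periodic reflecting rays in generic domains, \emph{Ergodic Theory Dynam. Systems} 8 (1988).

\bibitem{Ra} J. Ralston, Gaussian beams and the propagation of singularities, in \emph{Studies in partial differential equations}, MAA Stud. Math. 23, 1982.

\bibitem{SV} Yu. Safarov, D. Vassiliev, \emph{The asymptotic distribution of eigenvalues of partial differential operators}, Amer. Math. Soc., 1997.

\bibitem{Sc} E. Schenck, Weyl laws for partially open quantum maps, \emph{Ann. Henri Poincar\'e} 10 (2009).

\bibitem{Si} B. Simon, \emph{Trace ideals and their applications}, 2nd ed., Amer. Math. Soc., 2005.

\bibitem{Sin} Ya.~G. Sinai, Dynamical systems with elastic reflections, \emph{Russian Math. Surveys} 25 (1970).

\bibitem{Sj} J. Sj\"ostrand, Asymptotic distribution of eigenfrequencies for damped wave equations, \emph{Publ. Res. Inst. Math. Sci.} 36 (2000).

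\bibitem{XYL} G.~Q. Xu, S.~P. Yung, L.~K. Li, Stabilization of wave systems with input delay in the boundary control, \emph{ESAIM Control Optim. Calc. Var.} 12 (2006).

\end{thebibliography}

\end{document}
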